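# Estimating the Random Coefficient Density Faster than the Sobolev Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear random coefficient model describes a population whose members respond differently to the same $d\ge2$ regressors. Hoderlein, Klemelä and Mammen estimate the density of the coefficients with integrated squared error of order $n^{-2s/(2s+2d-1)}$. They assume that the density has bounded support, Sobolev smoothness $s$ and an integrable Fourier transform, and that the direction of the regressors has a density bounded above and away from zero. We show that, under these same assumptions, the rate is not optimal when $s<d/2$. The minimax rate is then $(\log n/n)^{2s/(4s+d-1)}$, and no linear estimator attains it. We also find the minimax rate when the Fourier transform is integrable against a weight of order $a\le s$. It is polynomially faster than the Sobolev rate exactly when $s<a+d/2$. For $a=0$, and for a range of positive $a$, we extend the results to models with an intercept and regressors with polynomial tails. Given a bound on the support, a single thresholding estimator attains all these rates, including their logarithmic factors. It uses neither $s$, $a$ nor an estimate of the design density.

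**Keywords:** Random Coefficient Model, Radon Transform, Minimax Rates, Thresholding, Wiener Algebra.

## 1 Introduction

Households and firms differ in how they react to prices, income and other observed variables. A simple way to allow for this is the random coefficient model

$$Y_i=\beta_i^TX_i,\qquad i=1,\dots,n. \tag{1}$$

The response $Y_i$ and the regressors $X_i\in\mathbf R^d$ are observed. The coefficients $\beta_i\in\mathbf R^d$ are unobserved and independent of $X_i$. The object of interest is their joint density $f$.

The benchmark result is Theorem 1 of Hoderlein, Klemelä and Mammen (2010), henceforth HKM. We follow the numbering of their June 2008 version. Their Radon transform estimator has integrated squared error

$$O_P\big(n^{-2s/(2s+2d-1)}\big) \tag{2}$$

on bounded sets. The assumptions on $f$ are bounded support, Sobolev smoothness of order $s$, and integrability of the Fourier transform $\tilde f$. The density of $X_i/\|X_i\|$ must be bounded, bounded away from zero, and estimable at a given speed. Their Remark 1 describes (2) as the minimax rate.

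HKM regard the integrability of $\tilde f$ as a technical condition, and their Remark 3 explains how to dispense with it. We show that this condition changes the statistical problem. For $s<d/2$, and with no additional assumption, (2) can be replaced by

$$O_P\big((\log n/n)^{2s/(4s+d-1)}\big). \tag{3}$$

This rate is minimax, including the logarithm. Thus the optimality of (2) does not carry over from Sobolev balls to the class that HKM's assumptions describe. For fixed $s$, the ratio of the exponents in (3) and (2) tends to two as $d$ grows. Their Remark 6 takes $s=2$ and also assumes $\int\|\omega\|^2|\tilde f(\omega)|d\omega<\infty$. In that setting we obtain a polynomial improvement in every dimension.

The reason is sparsity. At frequencies of order $T$ there are about $T^d$ Fourier coefficients, and each can be estimated with variance of order $T^{d-1}/n$. A Sobolev bound allows all of them to have size $T^{-s-d/2}$. Their absolute sum is then $T^{d/2-s}$, which is unbounded if $s<d/2$. When this sum must stay bounded, the hardest configuration has only $T^{2s}$ nonzero coefficients, at unknown positions. A nonlinear estimator can exploit this.

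Nonparametric analysis of (1) goes back to Beran and Hall (1992) and to Beran, Feuerverger and Hall (1996), who estimate the characteristic function by local smoothing. Work after HKM has largely concentrated on the design. Holzmann and Meister (2020) find the minimax pointwise rate for an intercept and one regressor with polynomial tails. Their densities need not have bounded support, and their estimator avoids the design density. Gaillac and Gautier (2022) treat regressors with limited variation, where rates are logarithmic for ordinary smooth densities and can be polynomial for supersmooth ones. Cholaquidis (2026) obtains sharp logarithmic Wasserstein rates when a cap of directions is missing. Dunker, Mendoza and Reale (2021) analyze penalized likelihood. Under a design condition like that of HKM, their Sobolev rate is slower than (2). To our knowledge, the effect of Fourier integrability on the minimax rate in (1) has not been determined before.

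Several of our tools are classical. The advantage of thresholding over linear methods on $\ell_1$ balls was established by Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1994). Our penalty is of the type studied by Birgé and Massart (2001). Thresholding has been applied to the Radon transform by Donoho (1995), and to random coefficients in binary choice by Gautier and Le Pennec (2018). Weighted Fourier integrability defines the spectral spaces of Barron (1993). See Ma and Yang (2026) for regression rates on these spaces and Lu and Mathé (2025) for inverse problems in them.

In model (1), however, the Fourier coefficients are not observed with independent noise. The data inform us about $\tilde f$ only along $n$ random lines, drawn from an unknown and possibly rough density, and one observation affects many frequencies. We remove the resulting bias with a Neumann series, an idea from irregular sampling (Feichtinger and Gröchenig, 1992). We then show that the dependence between frequencies costs no logarithmic factor.

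Section 2 gives the Fourier representation and Section 3 constructs the estimator. Section 4 contains the minimax rates and the limitation of linear methods. Section 5 treats unknown support and arbitrary designs, and Section 6 concludes. All proofs are in the appendix.

## 2 Identification of the Fourier Coefficients

Let $d\ge2$ and $X_i\neq0$. As in HKM, put $S_i=X_i/\|X_i\|$ and $U_i=Y_i/\|X_i\|$. Write $\mathbf X=(X_1,\dots,X_n)$ and $\tilde f(\omega)=\int e^{\mathrm i\omega^Tb}f(b)\,db$. Given $\mathbf X$, the $U_i$ are independent. The density of $U_i$ is the Radon transform $Rf(S_i,\cdot)$, where $Rf(v,u)$ is the integral of $f$ over the hyperplane $\{b:b^Tv=u\}$. Moreover,

$$\mathbb E[e^{\mathrm itU_i}\mid\mathbf X]=\tilde f(tS_i),\qquad t\in\mathbf R. \tag{4}$$

Except in Section 5.1, we choose units so that $f$ is supported in the closed unit ball. For bounded $f$ we then have, in $L_2((-\pi,\pi)^d)$,

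$$f(b)=(2\pi)^{-d}\sum_{k\in\mathbf Z^d}\theta_ke^{-\mathrm ik^Tb},\qquad \theta_k=\tilde f(k).$$

To connect the lines in (4) with the lattice, we fix a cutoff function. Let $V=\sum_{j\ge1}V_j/(3j^{3/2})$ with independent $V_j$ uniform on $[-1,1]$, so that $|V|<1$. Put

$$\chi(b)=\prod_{j=1}^dP(|b_j+V|\le2),\qquad \Phi=(2\pi)^{-d}\tilde\chi .$$

Then $\chi$ is even, equals one on the unit ball, and vanishes outside $[-3,3]^d$. The characteristic function of $V$ at $t$ is a product of sinc factors, of which at least $\lfloor(|t|/6)^{2/3}\rfloor$ have modulus at most $1/2$. Hence the real function $\Phi$ satisfies

$$|\Phi(\omega)|+\|\nabla\Phi(\omega)\|\le C\exp(-c\|\omega\|^{2/3}).$$

Since $f=\chi f$,

$$\tilde f(\omega)=\sum_{l\in\mathbf Z^d}\Phi(\omega-l)\theta_l,\qquad \theta_k=\int\Phi(k-\omega)\tilde f(\omega)\,d\omega. \tag{5}$$

We write $\langle x\rangle=1+\|x\|$, and we often use $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$.

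## 3 A Thresholding Estimator

Put $\Psi(r)=\sup_{\|x\|\le1}\|\nabla\Phi(r+x)\|$. Fix $\eta\in(0,1/4]$, depending only on $d$, such that

$$\eta\sum_{r\in\mathbf Z^d}e^{\sqrt{\|r\|}}\Psi(r)\le\tfrac12. \tag{6}$$

The estimator is built in three steps.

**Local averaging.** For $k\in\mathbf Z^d$, collect the observations whose line passes close to $k$:

$$t_{ik}=k^TS_i,\qquad I_k=\{i:\|k-t_{ik}S_i\|\le\eta\},\qquad m_k=|I_k|.$$

On the set $\Omega=\{k:\|k\|\le n,\ m_k\ge\log^2n\}$ define

$$z_k=\frac1{m_k}\sum_{i\in I_k}e^{\mathrm it_{ik}U_i}.$$

**Bias correction.** For $k\in\Omega$ and $l\in\mathbf Z^d$ let

$$\Delta_{kl}=\Phi(k-l)-\frac1{m_k}\sum_{i\in I_k}\Phi(t_{ik}S_i-l).$$

These numbers depend only on the design. By (4) and (5),

$$\mathbb E[z_k\mid\mathbf X]=\theta_k-\sum_{l\in\mathbf Z^d}\Delta_{kl}\theta_l. \tag{7}$$

We therefore set $y=Gz$, where $G=(I-(\Delta_{kl})_{k,l\in\Omega})^{-1}$. Lemma 6 shows that this inverse always exists.

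**Thresholding.** For $D,K\in\{1,2,4,\dots\}$ with $K\le D$, define the block

$$\Lambda=\Lambda(D,K)=\{k\in\Omega: D\le\langle k\rangle<2D,\ K\le\langle k_1\rangle<2K\}.$$

The index $K$ lets the estimator adjust to an intercept. For a nonempty block with $N$ elements put

$$\tau_\Lambda=\max_{k\in\Lambda,\,l\in\Omega}e^{-\sqrt{\|k-l\|}}m_l^{-1/2},\qquad p_\Lambda(m)=\min\Big\{m\log n,\ m\log\frac{eN}m+\log^2n\Big\},$$

with $p_\Lambda(0)=0$. Let $\hat A_\Lambda$ minimize

$$\sum_{k\in\Lambda\setminus A}|y_k|^2+\kappa\,\tau_\Lambda^2\,p_\Lambda(|A|),\qquad \kappa=1100(d+3)^2, \tag{8}$$

over $A\subset\Lambda$. This only requires sorting the $|y_k|$. With $\hat A=\bigcup_\Lambda\hat A_\Lambda$, we define $\hat f(b)$ for $\|b\|\le1$ as

$$(2\pi)^{-d}\operatorname{Re}\sum_{k\in\hat A}y_ke^{-\mathrm ik^Tb},$$

clipped to the interval $[0,\sqrt n]$. Outside the unit ball we put $\hat f=0$.

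## 4 Large Sample Behavior of the Thresholding Estimator

### 4.1 Rate Optimality

We use the following assumptions.

**(B1)** The pairs $(X_i,\beta_i)$ are i.i.d., and $X_i$ is independent of $\beta_i$.

**(B2)** For some $s>0$, $0\le a\le s$ and $L<\infty$, the density $f$ belongs to $\mathcal F=\mathcal F(s,a,L)$. This is the class of densities supported in the unit ball with

$$\int\|\omega\|^{2s}|\tilde f(\omega)|^2d\omega\le L^2,\qquad \int\langle\omega\rangle^a|\tilde f(\omega)|\,d\omega\le L.$$

For the design, suppose that $S_i$ has a density $f_S$ on the unit sphere, and put $\bar f_S(v)=f_S(v)+f_S(-v)$. Let $\gamma\ge0$.

**(B3)** $\bar f_S(v)\ge c_S|v_1|^\gamma$ almost everywhere, for some $c_S>0$.

**(B4)** $\bar f_S(v)\le C_S|v_1|^\gamma$ almost everywhere, for some $C_S<\infty$.

Assumption (B1) is HKM's (A1). Up to the choice of units, (B2) with $a=0$ is their (A2). For $\gamma=0$, (B3) follows from their (A4), and (B4) from the boundedness of $f_S$ in their (A3). We do not need the rest of (A3), which concerns the estimation of $f_S$.

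Upper bounds use (B3) and lower bounds use (B4). In the lower bounds, $L_0$ is a constant depending only on $d,s,a$, and estimators may use the design distribution. Other constants may depend on $d,s,a,L,\gamma,c_S,C_S$.

**Theorem 1.** *Assume (B1), and let $s>0$ and $0\le a\le s$. Define*

$$r_n=\begin{cases}(\log n/n)^{2s/(4s-2a+d-1)}&\text{(i) if } s<a+d/2\text{ and }2a\le d-1,\\[2pt] n^{-(2a+d)/(2a+3d-1)}&\text{(ii) if } s<a+d/2\text{ and }2a>d-1,\\[2pt] n^{-2s/(2s+2d-1)}&\text{(iii) if } s\ge a+d/2.\end{cases}$$

*(a) If (B3) holds with $\gamma=0$, then for every $L$ and all large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\le Cr_n.$$

*(b) If (B4) holds with $\gamma=0$ and $L\ge L_0$, then for all large $n$,*

$$\inf_{\check f}\sup_{f\in\mathcal F}\mathbb E\|\check f-f\|_2^2\ge cr_n,$$

*where the infimum is over all estimators and $c>0$.*

**Remark 1.** In cases (i) and (ii), $r_n$ is smaller than (2) by a power of $n$. In case (iii) no improvement is possible. For $s=2$, the exponents of $n^{-1}$ compare as follows, logarithms omitted.

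| | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| Rate (2) | 4/7 | 4/9 | 4/13 | 4/23 |
| Minimax, $a=0$ (setting of HKM's Theorem 1) | 4/7 | 4/9 | 1/3 | 4/17 |
| Minimax, $a=2$ (setting of HKM's Remark 6) | 2/3 | 7/12 | 1/2 | 4/13 |

**Remark 2.** The Fourier condition holds in familiar models. Let $\beta_i$ be an invertible affine image of $d$ independent factors, whose densities have bounded support and Sobolev smoothness $s>1/2$. By the Cauchy–Schwarz inequality and $\langle\omega\rangle\le\prod_j\langle\omega_j\rangle$, (B2) holds after rescaling for every $0\le a<s-1/2$. The same is true for finite mixtures of such laws. Since $d\ge2$, we may choose $a>s-d/2$. For these densities the bound therefore improves on (2) for every $d\geq2$ and every $s>1/2$. The estimator does not use the factor structure.

### 4.2 The Limits of Linear Estimators

Call an estimator *linear* if it has the form $\sum_i\phi_i(b,U_i,\mathbf X)$, where for each $\mathbf X$ the $\phi_i$ are bounded on bounded sets. This includes the Radon transform estimator with any estimate of $f_S$, any trimming, and any bandwidth chosen without using the responses.

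**Theorem 2.** *Assume (B1) and (B4) with some $\gamma\ge0$. Let $s>0$, $0\le a\le s$ and $L\ge L_0$. For all large $n$, every linear estimator $\check f$ satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\check f-f\|_2^2\ge c\,n^{-2s/(2s+2d-2+\max\{\gamma,1\})}.$$

For $\gamma=0$ this is the rate (2). The gain in Theorem 1 therefore cannot be obtained by a sharper analysis of the Radon transform estimator.

### 4.3 Models with an Intercept

Let $X_i=(1,Z_i^T)^T$, where $Z_i\in\mathbf R^{d-1}$ has density $f_Z$. Then $f_S(v)=v_1^{-d}f_Z(v_2/v_1,\dots,v_d/v_1)$ for $v_1>0$. Hence (B3) and (B4) together say that

$$f_Z(z)\asymp\langle z\rangle^{-d-\gamma}.$$

An example is the multivariate $t$ distribution with $\gamma+1$ degrees of freedom. The case $\gamma=0$ requires Cauchy tails, while $\gamma>1$ allows finite variances. Put

$$\nu=2(s-a).$$

**Theorem 3.** *Assume (B1). Let $\gamma>0$, $s>0$, $0\le a\le s$ and $2a<d-1+\gamma$. Then statements (a) and (b) of Theorem 1 hold, with (B3) and (B4) taken at this $\gamma$ and with $r_n$ as follows.*

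| Row | Range | $r_n$ |
|---|---|---|
| 1 | $\nu<d-1$ | $(\log n/n)^{2s/(2s+\nu+d-1+\gamma)}$ |
| 2 | $\gamma<1$ and $d-1\le\nu<d$; or $\gamma=1$ and $\nu=d-1$ | $n^{-2s/(2s+\nu+d-1+\gamma(d-\nu))}$ |
| 3 | $\gamma<1$ and $\nu\ge d$ | $n^{-2s/(2s+2d-1)}$ |
| 4 | $\gamma=1$ and $\nu>d-1$ | $(\log n/n)^{2s/(2s+2d-1)}$ |
| 5 | $\gamma>1$ and $\nu\ge d-1$ | $n^{-2s/(2s+2d-2+\gamma)}$ |

**Remark 3.** The restriction $2a<d-1+\gamma$ always holds for $a=0$. The main content is in Rows 1 and 2. In Row 1, and in Row 2 with $\gamma<1$, the rate beats that of every linear estimator by a power of $n$. In Rows 3 to 5 the Fourier condition does not affect the rate. They are included to show where the improvement ends.

**Remark 4.** Row 2 with $\gamma<1$ has no logarithm, although the least favorable coefficient sequence is sparse. That sequence fills a slab $|k_1|\lesssim T^{\nu-d+1}$ at frequency $T$, where the noise is largest, so its location need not be searched for. The second term in $p_\Lambda$ allows the estimator to attain this rate.

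## 5 Extensions

### 5.1 Unknown Support

HKM do not assume a known bound on the support. Let $\hat R$ be the smallest number $2^j$, $j\in\mathbf Z$, with $2^j\ge2\max_i|U_i|$. Compute $\hat f$ from $(U_i/\hat R,S_i)$, and put $\hat f^*(b)=\hat R^{-d}\hat f(b/\hat R)$.

**Corollary 4.** *Assume (B1) and (B3). Let $f$ be a fixed density with bounded support for which both integrals in (B2) are finite. Then $\|\hat f^*-f\|_2^2=O_P(r_n)$, with the parameter ranges and rates of Theorem 1 if $\gamma=0$ and of Theorem 3 if $\gamma>0$. In particular, (3) holds under HKM's assumptions (A1), (A2) and (A4) when $s<d/2$.*

### 5.2 Arbitrary Designs

The upper bounds follow from an inequality that places no condition on the directions.

**Theorem 5.** *Assume (B1), and let $f\le L$ be supported in the unit ball. There are $C=C(d)$ and $n_0=n_0(d,L)$ such that, for $n\ge n_0$ and every realization of $\mathbf X$,*

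$$\mathbb E\big[\|\hat f-f\|_2^2\mid\mathbf X\big]\le C\min_{A\subset\Omega}\Big\{\sum_{k\in\mathbf Z^d\setminus A}|\theta_k|^2+\sum_\Lambda\tau_\Lambda^2\,p_\Lambda(|A\cap\Lambda|)\Big\}+\frac Cn .$$

Since it is conditional on $\mathbf X$, the inequality also covers fixed designs.

## 6 Summary and Outlook

Under the assumptions of HKM's rate theorem, the Sobolev rate is minimax exactly when $s\ge d/2$. Below this threshold an adaptive nonlinear estimator converges polynomially faster, and its rate is optimal. The gain comes entirely from the integrability of $\tilde f$, and we claim no improvement over Sobolev balls without that condition.

Our results are asymptotic. The constants $\eta$ and $\kappa$ were chosen for the proofs and would need calibration in applications. The rate theorems do not cover an intercept together with Gaussian or bounded regressors, nor the range $2a\ge d-1+\gamma$ when $\gamma>0$.

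## Appendix: Proofs

For a vector $x$ and an index set $A$, we write $x_A$ for the restriction of $x$ to $A$. We use Schur's test: a matrix whose absolute row and column sums are at most $h$ has operator norm at most $h$.

### Preliminary Lemmas

In this subsection and the next, all probabilities are conditional on $\mathbf X$, and the assumptions of Theorem 5 hold. Put $\mu=\mathbb Ey$ and $\xi=y-\mu$.

**Lemma 6.** *The matrix $G$ exists, and $|G_{kl}|\le\rho(k-l)$ for a function $\rho$ with $\sum_re^{\sqrt{\|r\|}}\rho(r)\le2$. Moreover, $\|\mu-\theta_\Omega\|\le\|\theta_{\Omega^c}\|$.*

*Proof.* For $i\in I_k$ we have $\|t_{ik}S_i-k\|\le\eta$. The mean value theorem gives $|\Delta_{kl}|\le\eta\Psi(k-l)$. By (6) and Schur's test, every submatrix of $\Delta$ has norm at most $1/2$. Hence $G$ is given by the Neumann series and $\|G\|\le2$.

The entries of $G$ are dominated by the sum of convolution powers $\rho=\sum_{j\ge0}(\eta\Psi)^{*j}$. The weight $e^{\sqrt{\|r\|}}$ is submultiplicative, so (6) bounds the weighted sum of $\rho$ by $\sum_j2^{-j}=2$.

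Finally, (7) gives $\mu=\theta_\Omega-G\Delta_{\Omega,\Omega^c}\theta_{\Omega^c}$, which proves the last claim. □

The next proof uses Talagrand's inequality in the form given by Klein and Rio (2005, Theorem 1.1). Let $W$ be the supremum of a countable family of sums $\sum_ih_i(U_i)$, where the $U_i$ are independent, $\mathbb Eh_i(U_i)=0$ and $|h_i|\le B$. Suppose that each sum has variance at most $v$. Then for $x>0$,

$$P(W\ge\mathbb EW+x)\le\exp\{-x^2/(2v+4B\,\mathbb EW+3Bx)\}.$$

Consequently,

$$P\big(W>2\mathbb EW+\sqrt{2vx}+4Bx\big)\le e^{-x}. \tag{9}$$

**Lemma 7.** *For $n\ge n_0(d,L)$, with probability at least $1-5\cdot3^dn^{-2}$,*

$$\|\xi_A\|^2\le\tfrac\kappa4\,\tau_\Lambda^2\,p_\Lambda(|A|)\qquad\text{for all blocks }\Lambda\text{ and all }A\subset\Lambda.$$

*Proof.* Fix a block with $N$ elements and write $\tau=\tau_\Lambda$. For $k\in\Lambda$ and $l\in\Omega$ put

$$H_{kl}=G_{kl}m_l^{-1/2},\qquad \zeta_l=m_l^{1/2}(z_l-\mathbb Ez_l).$$

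Then $\xi_\Lambda=H\zeta$. By Lemma 6 and the definition of $\tau$, the real matrix $H$ has absolute row and column sums at most $2\tau$.

*Single coordinates.* By Hoeffding's lemma, the real and imaginary parts of $\zeta_l$ have moment generating functions at most $e^{x^2/2}$. By convexity, those of $\xi_k$ have moment generating functions at most $e^{2\tau^2x^2}$, whatever the dependence between the $\zeta_l$. Hence

$$P(|\xi_k|>x)\le4e^{-x^2/(16\tau^2)},\qquad \mathbb E\,e^{|\xi_k|^2/(32\tau^2)}\le5. \tag{10}$$

Since $|\Omega|\le(3n)^d$, outside an event of probability $4\cdot3^dn^{-2}$ we have

$$|\xi_k|^2\le16(d+2)\tau_\Lambda^2\log n$$

for all blocks $\Lambda$ and all $k\in\Lambda$. This handles the first term in $p_\Lambda$.

*Sets of size $m$.* Let $W=\max\{\|\xi_A\|:A\subset\Lambda,\ |A|=m\}$. By Jensen's inequality,

$$e^{W^2/(32\tau^2m)}\le\frac1m\sum_{k\in\Lambda}e^{|\xi_k|^2/(32\tau^2)}.$$

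Using (10) and Jensen's inequality again, we get $\mathbb EW\le8\tau\sqrt{m\log(eN/m)}$.

Next, $W$ is the supremum of $\operatorname{Re}\sum_kx_k\xi_k$ over a countable dense set of complex unit vectors $x$ with at most $m$ nonzero entries. For such an $x$ put $w=H^Tx$. Then $\|w\|\le2\tau$ and $\sum_l|w_l|\le2\tau\sqrt m$. Also

$$\operatorname{Re}\sum_kx_k\xi_k=\sum_i\{h_i(U_i)-\mathbb Eh_i(U_i)\},\qquad h_i(u)=\operatorname{Re}\sum_{l\in\Omega:\,i\in I_l}w_lm_l^{-1/2}e^{\mathrm it_{il}u}.$$

As $m_l\ge\log^2n$, the centered summands are bounded by $B=4\tau\sqrt m/\log n$.

To bound the variance, fix $i$. The points $t_{il}S_i$ with $i\in I_l$ lie within $1/4$ of distinct lattice points. Hence the numbers $t_{il}$ are at least $1/2$ apart. For any frequencies $t_l$ with this separation,

$$\int_{-1}^1\Big|\sum_lc_le^{\mathrm it_lu}\Big|^2du\le\sqrt{2\pi e}\sum_{l,l'}|c_l||c_{l'}|e^{-(t_l-t_{l'})^2/2}\le C\sum_l|c_l|^2.$$

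Here we majorized the indicator of $[-1,1]$ by $e^{(1-u^2)/2}$ and applied Schur's test. The density of $U_i$ is supported in $[-1,1]$ and is at most $C(d)L$. Therefore

$$\sum_i\mathbb Eh_i(U_i)^2\le CL\sum_i\sum_{l:\,i\in I_l}\frac{|w_l|^2}{m_l}=CL\|w\|^2\le 4CL\tau^2.$$

Apply (9) with $(d+2)\log n$ in the exponent. For $n\ge n_0(d,L)$, with probability at least $1-n^{-d-2}$,

$$W\le16(d+3)\tau\sqrt{m\log(eN/m)}+\tau\log n.$$

By Cauchy–Schwarz, this implies

$$W^2\le\{256(d+3)^2+1\}\,\tau^2\{m\log(eN/m)+\log^2n\}.$$

There are at most $(3n)^d$ pairs $(\Lambda,m)$, so a union bound completes the proof. □

### Proof of Theorem 5

Work on the event of Lemma 7. Fix a block $\Lambda$ and a set $A\subset\Lambda$. Write $q(A)=\kappa\tau_\Lambda^2p_\Lambda(|A|)$ and $A'=\hat A_\Lambda$. Since $A'$ minimizes (8),

$$\|y_{A\setminus A'}\|^2+q(A')\le\|y_{A'\setminus A}\|^2+q(A)\le2\|\mu_{\Lambda\setminus A}\|^2+\tfrac12q(A')+q(A).$$

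Thus $\|y_{A\setminus A'}\|^2+\frac12q(A')\le2\|\mu_{\Lambda\setminus A}\|^2+q(A)$. The squared error for $\mu$ on this block is then

$$\begin{aligned}\|\xi_{A'}\|^2+\|\mu_{\Lambda\setminus A'}\|^2&\le\tfrac14q(A')+\|\mu_{\Lambda\setminus A}\|^2+2\|y_{A\setminus A'}\|^2+\tfrac12q(A)\\&\le5\|\mu_{\Lambda\setminus A}\|^2+\tfrac52q(A).\end{aligned}$$

Sum over the blocks, and replace $\mu$ by $\theta$ using Lemma 6. The additional terms are bounded by a multiple of $\|\theta_{\Omega^c}\|^2\le\sum_{k\notin A}|\theta_k|^2$ for any $A\subset\Omega$. Parseval's identity now gives the asserted bound on this event. Taking real parts, restricting to the ball and clipping cannot increase the error when $\sqrt n\ge L$.

Off the event the loss is at most $Cn$. This contributes $C/n$ to the expectation. □

### Proof of the Upper Bounds in Theorems 1 and 3

For $f\in\mathcal F$ we have $f\le L$. The second identity in (5), the decay of $\Phi$, the bound $|\tilde f|\le1$ and Cauchy–Schwarz give

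$$\sum_k\langle k\rangle^a|\theta_k|\le C,\qquad \sum_k\langle k\rangle^{2s}|\theta_k|^2\le C. \tag{11}$$

Define

$$\sigma_k^2=n^{-1}\langle k\rangle^{d-1+\gamma}\langle k_1\rangle^{-\gamma},\qquad \sigma_\Lambda^2=n^{-1}D^{d-1+\gamma}K^{-\gamma}\quad\text{for }\Lambda=\Lambda(D,K).$$

**Lemma 8.** *Assume (B1) and (B3), and fix $\varepsilon>0$. For large $n$, the following hold with probability at least $1-n^{-2}$.*

1. *$\tau_\Lambda\le C\sigma_\Lambda$ for all blocks.*
2. *$\Omega$ contains $\{k:\langle k\rangle<2T\}$ whenever $T^{d-1+\gamma}\le n^{1-\varepsilon}$.*

*Proof.* Let $\pi_k=P(1\in I_k)$. For $k\ne0$, the event $1\in I_k$ occurs if $S_1$ or $-S_1$ lies in the cap with center $u=k/\|k\|$ and radius $h=\eta/\|k\|$.

On a fixed fraction of this cap, $|v_1|\ge c(|u_1|+h)$. If $|u_1|\ge2h$, this holds on the whole cap. Otherwise $|u_1|<1/2$, and it holds on a subcap of radius $ch$ displaced toward the nearer of the poles $\pm e_1$. Thus (B3) gives $n\pi_k\ge c\sigma_k^{-2}$. This bound is also true for $k=0$.

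Chernoff's bound is $P(m_k<n\pi_k/2)\le e^{-n\pi_k/8}$. So, with probability at least $1-n^{-2}$, we have $m_k\ge n\pi_k/2$ for all $\|k\|\le n$ with $n\pi_k\ge2\log^2n$. This proves the second claim.

On the same event, $m_l\ge n\pi_l/2$ for every $l\in\Omega$, because $m_l\ge\log^2n$ covers the remaining indices. Hence

$$m_l^{-1/2}\le C\sigma_l\le C\sigma_k\langle k-l\rangle^{(d-1+2\gamma)/2}.$$

The definition of $\tau_\Lambda$ gives the first claim. □

The exceptional event contributes at most $C/n$ to the risk. On its complement we bound the minimum in Theorem 5 block by block. Put $\ell_\Lambda=\sum_{k\in\Lambda}|\theta_k|$. Then $|\Lambda|\le CKD^{d-1}$, and $\sum_\Lambda D^a\ell_\Lambda\le C$ by (11). We use three choices of $A\cap\Lambda$.

**(R1)** Keep the whole block. The cost is at most $C\sigma_\Lambda^2(KD^{d-1}+\log^2n)$.

**(R2)** Keep the $k$ with $|\theta_k|>\sigma_\Lambda\sqrt{\log n}$. The cost is at most

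$$C\sum_{k\in\Lambda}\min\{|\theta_k|^2,\sigma_\Lambda^2\log n\}\le C\ell_\Lambda\sigma_\Lambda\sqrt{\log n}.$$

**(R3)** For a number $M\ge1$, keep the $\min\{\lceil M\rceil,|\Lambda|\}$ largest coefficients. Every discarded coefficient has modulus at most $\ell_\Lambda/M$. Also $\log(ex)\le C_\delta x^\delta$ for $x\ge1$ and $\delta\in(0,1)$. The cost is therefore at most

$$\ell_\Lambda^2/M+C_\delta\sigma_\Lambda^2\{M^{1-\delta}(KD^{d-1})^\delta+\log^2n\}.$$

Except in Theorem 1(ii), define $T$ by $T^{-2s}=r_n$. In each case $T^{2s+d-1+\gamma}\le n$, so Lemma 8 applies. We discard all frequencies outside the blocks with $D\le T$. By (11), this costs at most $CT^{-2s}$.

*Theorem 1(i) and Row 1.* Use (R2) for $D\le T$. Since $2a\le d-1+\gamma$, the total cost is at most

$$C\sqrt{\log n/n}\,\sum_{D\le T,\,K}\ell_\Lambda D^{(d-1+\gamma)/2}\le C\sqrt{\log n/n}\;T^{(d-1+\gamma)/2-a}=CT^{-2s}.$$

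*The terms containing $\log^2n$.* In Theorem 1(iii) and Rows 2 to 5, these terms sum to at most $CT^{d-1+\gamma}n^{-1}\log^3n$. In all these cases $nr_n\ge T^{2d-2+\gamma}$, and $T$ grows like a power of $n$. So these terms are $o(r_n)$, and we omit them in the next two paragraphs.

*Theorem 1(iii) and Rows 3 to 5.* Use (R1). The cost is at most

$$\frac Cn\sum_{D\le T}\sum_{K\le D}D^{2d-2+\gamma}K^{1-\gamma}\le\frac Cn\begin{cases}T^{2d-1},&\gamma<1,\\T^{2d-1}\log n,&\gamma=1,\\T^{2d-2+\gamma},&\gamma>1.\end{cases}$$

In each case this is $Cr_n$.

*Row 2.* Put $K_0=T^{\nu-d+1}$, so that $r_n=n^{-1}T^{d-1+\gamma+\nu}K_0^{-\gamma}$. For $K\le K_0$ use (R1). Either $\gamma<1$ or $K_0=1$, so the cost is at most

$$Cn^{-1}T^{2d-2+\gamma}K_0^{1-\gamma}=Cr_n.$$

For $K>K_0$ use (R3) with $M=T^\nu(T/D)^{2a}$ and $\delta=\gamma/2$. The first terms sum to at most

$$T^{-2s}\sum_\Lambda(D^a\ell_\Lambda)^2\le Cr_n.$$

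Since $KD^{d-1}/M\le K/K_0$, the second terms sum to at most

$$\frac Cn\,T^{\nu+2a}\sum_{D\le T}D^{d-1+\gamma-2a}\sum_{K>K_0}K^{-\gamma}(K/K_0)^{\gamma/2}\le Cr_n.$$

Both dyadic sums are geometric, because $2a<d-1+\gamma$ and $\gamma>0$.

*Theorem 1(ii).* Here $\gamma=0$ and $2a>d-1$. Put

$$T=n^{1/(2a+3d-1)},\qquad T_1=T^{1+1/(2a)},\qquad T_2=n^{1/(2a)}.$$

Then $T\le T_1\le T_2$, and Lemma 8 applies to $T_2$. Moreover,

$$r_n=T^{-2a-d}=n^{-1}T^{2d-1}=n^{-1/2}T^{(d-1)/2-a}.$$

We split the frequencies into four ranges.

- For $D\le T$, (R1) costs $Cr_n$, apart from the terms containing $\log^2n$.

- For $T<D\le T_1$, use (R3) with $M=T^d(T/D)^{2a}\ge1$. The first terms sum to at most $CT^{-2a-d}$. After summation over $K\le D$, the second terms are bounded by
$$Cr_n\sum_{D>T}(D/T)^{d-1-2a+\delta(d+2a)}.$$
For small $\delta$ the exponent is negative, so this is at most $Cr_n$. The terms containing $\log^2n$ in these first two ranges total at most $CT_1^{d-1}n^{-1}\log^3n=o(r_n)$.

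- For $T_1<D\le T_2$, (R2) costs at most $C\sqrt{\log n/n}\;T_1^{(d-1)/2-a}=o(r_n)$.

- Discard all remaining frequencies. By the first bound in (11), this costs at most $CT_2^{-2a}=C/n$.

This proves all the upper bounds. □

### Proof of the Lower Bounds in Theorems 1 and 3

Fix a smooth density $f_0$ supported in the unit ball and bounded away from zero on $\{\|b\|\le1/2\}$. Choose $L_0$ with $f_0\in\mathcal F(s,a,L_0/2)$.

Put $q=12\pi\sqrt d$ and $Q=[-\pi/q,\pi/q]^d$. Let $\psi$ be the convolution of the indicator of $2Q$ with a smooth even density supported in $Q$. Then $0\le\psi\le1$, $\psi=1$ on $Q$, and $\psi$ is supported in $\{\|b\|\le1/4\}$. Also $\tilde\psi(qk)=0$ for $k\in\mathbf Z^d\setminus\{0\}$.

For $1\le K\le T$ define

$$\Gamma=\Gamma(T,K)=\{k\in\mathbf Z^d:|k_1|\le K,\ T\le k_j\le2T\text{ for }j\ge2\},$$

so that $|\Gamma|\asymp KT^{d-1}$. For $\alpha\in\mathbf R^\Gamma$ put

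$$g_\alpha(b)=\psi(b)\sum_{k\in\Gamma}\alpha_k\cos(qk^Tb).$$

Then $\int g_\alpha=0$. The cosines are orthogonal on $Q$, so

$$\|g_\alpha\|_2^2\ge\tfrac12|Q|\,\|\alpha\|^2. \tag{12}$$

**Lemma 9.** *Let $L\ge L_0$ and assume (B4). There is $\varepsilon_0>0$ such that $f_0+g_\alpha\in\mathcal F$ and $f_0+g_\alpha\ge f_0/2$ whenever*

$$T^a\sum_k|\alpha_k|\le\varepsilon_0,\qquad T^s\|\alpha\|\le\varepsilon_0. \tag{13}$$

*Moreover, for every $\alpha$,*

$$n\,\mathbb E\int\frac{Rg_\alpha(S_1,u)^2}{Rf_0(S_1,u)}\,du\le C\sum_{k\in\Gamma}\frac{\alpha_k^2}{\sigma_k^2}. \tag{14}$$

*Proof.* Put $\psi_k(\omega)=|\tilde\psi(\omega-qk)|+|\tilde\psi(\omega+qk)|$. Since $\tilde\psi$ decays faster than any power, $\sum_k\psi_k$ is uniformly bounded. Thus

$$|\tilde g_\alpha|\le\sum_k|\alpha_k|\psi_k,\qquad |\tilde g_\alpha|^2\le C\sum_k\alpha_k^2\psi_k. \tag{15}$$

Integration gives

$$\int\langle\omega\rangle^a|\tilde g_\alpha|\le CT^a\sum_k|\alpha_k|,\qquad \int\|\omega\|^{2s}|\tilde g_\alpha|^2\le CT^{2s}\|\alpha\|^2.$$

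Together with $|g_\alpha|\le\sum_k|\alpha_k|$, this proves the first assertion.

Next, $Rg_\alpha(v,u)=0$ for $|u|>1/4$, while $Rf_0(v,u)\ge c$ for $|u|\le1/4$. The Fourier transform of $Rg_\alpha(v,\cdot)$ is $t\mapsto\tilde g_\alpha(tv)$. By Plancherel's identity, polar coordinates and (B4), the left side of (14) is at most

$$Cn\int|\tilde g_\alpha(\omega)|^2w(\omega)\,d\omega,\qquad w(\omega)=|\omega_1|^\gamma\|\omega\|^{1-d-\gamma}.$$

For $\|\omega\|\ge1$ we have, with either sign,

$$w(\omega)\le C(n\sigma_k^2)^{-1}\langle\omega\pm qk\rangle^{d-1+2\gamma}.$$

On $\|\omega\|\le1$, the function $w$ is integrable and $\psi_k\le C\langle k\rangle^{1-d-\gamma}\le C(n\sigma_k^2)^{-1}$. Hence $\int\psi_kw\le C(n\sigma_k^2)^{-1}$, and (15) gives (14). □

Suppose that $\alpha$ and $\alpha'$ satisfy (13). The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By Lemma 9, the laws of the sample under $f_0+g_\alpha$ and $f_0+g_{\alpha'}$ therefore satisfy

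$$\mathrm{KL}\le C\sum_k(\alpha_k-\alpha_k')^2/\sigma_k^2. \tag{16}$$

Let $1\le m\le|\Gamma|/4$. By Lemma 4.10 of Massart (2007), there is a family of binary vectors indexed by $\Gamma$ with the following properties. Each has $m$ ones, pairwise Hamming distances exceed $m/2$, and the logarithm of the cardinality is at least $0.233\,m\log(|\Gamma|/m)$.

Multiply these vectors by $\lambda>0$, where $m\lambda^2=\varepsilon J$ and

$$J=\min\Big\{T^{-2s},\ \frac{T^{-2a}}m,\ \frac{T^{d-1+\gamma}K^{-\gamma}}n\,m\log\frac{|\Gamma|}m\Big\}.$$

For a small constant $\varepsilon$, condition (13) holds. By (16), all pairwise divergences are then at most one quarter of the logarithm of the cardinality. By (12), the squared distances between the densities are at least $cJ$. If $m\log(|\Gamma|/m)\to\infty$, Fano's inequality (see Tsybakov, 2009, Chapter 2) shows that the minimax risk is at least $cJ$ for large $n$.

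Take $T$ as in the corresponding upper bound, and choose $K$ and $m$ as follows.

| Case | $K$ | $m$ |
|---|---|---|
| Theorem 1(i) | $T$ | $\lceil T^\nu\rceil$ |
| Row 1 | $1$ | $\lceil T^\nu\rceil$ |
| Row 2 | $T^{\nu-d+1}$ | $\lfloor\lvert\Gamma\rvert/4\rfloor$ |
| Theorem 1(ii), Theorem 1(iii), Row 3 | $T$ | $\lfloor\lvert\Gamma\rvert/4\rfloor$ |
| Row 5 | $1$ | $\lfloor\lvert\Gamma\rvert/4\rfloor$ |

In the first two lines $\log(|\Gamma|/m)\asymp\log n$, and in the others it is of order one. In every line the third term of $J$ is of order $r_n$.

Except in Theorem 1(ii), we have $T^{-2s}=r_n$ and $m\le CT^\nu$. So the first two terms of $J$ are at least $cr_n$. In Theorem 1(ii), $m\asymp T^d$ and $T^{-2s}\ge T^{-2a-d}=r_n$, which gives the same conclusion. Thus $J\asymp r_n$ in all these cases.

It remains to treat Row 4. Take $K=T^{\min\{1,\nu-d+1\}}$ and $\alpha_k=\pm\varepsilon\sigma_k$ for $k\in\Gamma$. Since $\gamma=1$,

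$$\sum_{k\in\Gamma}\sigma_k^2\asymp n^{-1}T^{2d-1}\log n=T^{-2s}.$$

As $|\Gamma|\le CT^\nu$, Cauchy–Schwarz gives $T^a\sum_k\sigma_k\le C$. So (13) holds for small $\varepsilon$. By (16), changing one sign gives divergence at most $C\varepsilon^2$. Project the estimator on the cosines on $Q$ and apply Assouad's lemma (Tsybakov, 2009, Chapter 2). This gives the lower bound $c\sum_k\sigma_k^2\asymp r_n$. □

### Proof of Theorem 2

Put $T=n^{1/(2s+2d-2+\max\{\gamma,1\})}$ and $\Gamma=\Gamma(T,T)$. Then $\sum_{k\in\Gamma}\sigma_k^2\ge cT^{-2s}$. Let $g_k(b)=\psi(b)\cos(qk^Tb)$ and $\lambda=\varepsilon_0T^{-s}$. Since $a\le s$, Lemma 9 gives $f_0\pm\lambda g_k\in\mathcal F$.

For a linear estimator $\check f$ define

$$\check\alpha_k=\frac2{|Q|}\int_Q(\check f-f_0)(b)\cos(qk^Tb)\,db.$$

Bessel's inequality gives

$$\|\check f-f_0-g_\alpha\|_2^2\ge\tfrac12|Q|\sum_{k\in\Gamma}(\check\alpha_k-\alpha_k)^2.$$

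Up to an additive constant, $\check\alpha_k=\sum_i\phi_{ik}(U_i,\mathbf X)$ for some functions $\phi_{ik}$. Its conditional mean under $f_0\pm\lambda g_k$ is therefore $e_k\pm\lambda b_k$, where $e_k$ is the conditional mean under $f_0$ and

$$b_k=\sum_i\int\phi_{ik}(u,\mathbf X)\,Rg_k(S_i,u)\,du.$$

Since $\int Rg_k(S_i,u)\,du=0$, we may center each $\phi_{ik}$ under $f_0$. Cauchy–Schwarz then gives

$$b_k^2\le\operatorname{Var}_{f_0}(\check\alpha_k\mid\mathbf X)\sum_i\int\frac{Rg_k(S_i,u)^2}{Rf_0(S_i,u)}\,du.$$

A second application, together with (14), yields $(\mathbb E|b_k|)^2\le C\sigma_k^{-2}\,\mathbb E_{f_0}\check\alpha_k^2$.

If $\mathbb E|b_k|\ge1/2$ for all $k\in\Gamma$, the risk at $f_0$ is at least $c\sum_k\sigma_k^2\ge cT^{-2s}$.

Otherwise $\mathbb E(1-b_k)^2\ge1/4$ for some $k$. Under $f_0\pm\lambda g_k$, the conditional biases of $\check\alpha_k$ are $e_k\pm\lambda(b_k-1)$. The average of their squares is at least $\lambda^2(1-b_k)^2$. So the risk at one of these two densities is at least $c\lambda^2\asymp T^{-2s}$. □

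### Proof of Corollary 4

Let $R_0$ be the largest norm of a point in the support of $f$. Then $|U_i|\le R_0$ almost surely. By (B3), $\pm S_i$ falls in any given cap with positive probability, so $P(|U_i|>R_0/2)>0$. Hence $R_0<\hat R<4R_0$ with probability tending to one.

This interval contains at most two powers of two. For each such value $R'$, the density of $\beta_i/R'$ lies in $\mathcal F(s,a,L')$ for some $L'$. Apply the upper bound in Theorem 1 or 3 to each of these fixed rescalings, and use Markov's inequality. □
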